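# Validity of Kernel-$k$-means Clusters Without a Euclidean Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-$k$-means is often applied to dissimilarities that have no Euclidean embedding. We show that its clusters are nevertheless statistically valid. For any bounded dissimilarity, every clustering of $m$ sampled objects can be extended to the whole population, with cluster sizes and costs preserved up to a total expected error $O(\sqrt{k/m}\,\ln m)$. The kernel trick does not provide such an extension, but a simple balancing rule does. We also prove a lower bound that holds for all procedures, already in metric spaces. For $k^{-0.4}\le\varepsilon\le\varepsilon_0$ the two bounds match: excess cost $\varepsilon$ requires $\Theta(k\ln^2k/\varepsilon^2)$ objects. In Euclidean space $O(k\ln k/\varepsilon^2)$ objects suffice, so the lack of an embedding has a price, and this price is only logarithmic.

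## 1 The Problem

The cost function of kernel-$k$-means depends only on the squared dissimilarities between objects. It can therefore be minimized whether or not they come from a Euclidean feature space. Kłopotek [15] asks whether the resulting clusters are valid when they do not. His answer rests on a shift: adding a large constant to all off-diagonal squared dissimilarities makes the matrix Euclidean and leaves the optimal clustering unchanged (see also [17, 21]).

This answer concerns one fixed matrix. Usually the objects are a sample, and the clusters are meant to describe the population behind it. Here the shift does not help. The constant depends on the sample and may grow linearly with its size, so there is no common feature space, and the Euclidean generalization bounds become vacuous. The following questions remain.

1. Does a clustering of the sample correspond to a clustering of the population with nearly the same cluster sizes and costs?
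2. Can that clustering be found from the data, for example by the kernel trick?
3. How many objects are needed?
4. Are more objects needed than in a Euclidean space?

The answer to question 1 is yes, for every bounded dissimilarity and every clustering algorithm. No smoothness, triangle inequality or balance of cluster sizes is assumed. As for question 2, the kernel trick fails (Section 4), and we replace it with a rule that works. The answer to question 3 is $\Theta(k\ln^2k/\varepsilon^2)$ over a polynomial range of accuracies $\varepsilon$, and $k/\varepsilon^2$ up to logarithms for all small $\varepsilon$. Hence the answer to question 4 is yes.

The results are formulated in Section 5 and proved in Sections 6–8. The letters $c,C$ denote positive absolute constants.

## 2 The Background

The statistical theory of Euclidean $k$-means starts with Pollard's consistency theorem [20]. For bounded data in a Hilbert space, Bartlett, Linder and Lugosi [5] proved a lower bound of order $\sqrt{k/m}$ on the excess quantization error. Biau, Devroye and Lugosi [8] proved the upper bound $O(k/\sqrt m)$. After improvements such as [3], the rate $O(\sqrt{k\ln k/m})$ was reached by Cohen-Addad, Lattanzi and Schwiegelshohn [12], and in [18] for the empirical minimizer. These results describe a clustering by its centers, so they need an embedding.

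For general dissimilarities, Bubeck and von Luxburg [10] and Clémençon [11] obtain guarantees by restricting the search to a class of partitions of controlled complexity. Kernel-$k$-means imposes no such restriction.

Optimization over all labelings of a sample has been studied for dense constraint satisfaction problems. The sample bounds of order about $\varepsilon^{-4}$, going back to [2], were recently improved to $O(\varepsilon^{-2})$ by Bender and Krauthgamer [7] for Max-Cut, and by Bei and Wu [6] for alphabets of constant size. Those objectives are not divided by cluster sizes. With $k$ equal clusters, an error $\varepsilon$ in the $k$-means cost corresponds to an error $\varepsilon/k$ there. Even a bound free of the alphabet size would thus give only $k^2/\varepsilon^2$, and small clusters make matters worse.

Our main tool, Lemma 1, bounds the Rademacher complexity of maxima over a relative entropy ball. It is an analogue of Theorem 5.2 of [18], which treats a Euclidean ball. General contraction inequalities [13] lose further logarithms and would not match our lower bound. The proof combines covering by multiplicative updates, as in Zhang [22], with PAC-Bayesian chaining [4]. The additional ingredient is a potential that counts near-ties in the maximum.

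The balancing rule is Blackwell's approachability strategy [9] with exponential weights, run in the dissimilarity representation of [19]. The lower bound uses Assouad's method, as does [5]. A squared logarithm of a similar kind is known from free games [1].

## 3 Kernel-$k$-means

Let $P$ be a probability measure on a standard Borel space $\Omega$. The *squared dissimilarity* is a measurable symmetric function $D:\Omega\times\Omega\to[0,1]$ with $D(x,x)=0$. For finite signed measures $a,b$ write
$$Da(y)=\int D(y,x)\,da(x),\qquad D(a,b)=\int Da\,db .$$
A cluster is a positive measure $a$. Its size is its mass $|a|$, and its cost is
$$\operatorname{cost}(a)=\frac{D(a,a)}{2|a|},\qquad \operatorname{cost}(0)=0 .$$
If $D(x,y)=\|\Phi(x)-\Phi(y)\|^2$, this is the integrated squared distance to the center of the cluster.

Let $X_1,\dots,X_m$ be independent with law $P$, and let $P_m$ be their empirical measure. A *clustering of the sample* $\mathcal C$ is a partition of $\{1,\dots,m\}$ into at most $k$ nonempty sets $C_j$. Put
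$$a_j=\frac1m\sum_{i\in C_j}\delta_{X_i},\qquad J_m(\mathcal C)=\sum_j\operatorname{cost}(a_j),\qquad J_m^*=\min_{\mathcal C}J_m(\mathcal C).$$
Thus $J_m$ is the usual kernel-$k$-means cost divided by $m$.

A *clustering of the population* is a tuple of measurable functions $f_1,\dots,f_k\ge0$ with sum $1$. An object $y$ joins cluster $j$ with probability $f_j(y)$. Put
$$J_P(f)=\sum_j\operatorname{cost}(f_jP),\qquad J_P^*=\inf_fJ_P(f).$$
We call $J_P(f)-J_P^*$ the *excess cost* of $f$.

The *kernel trick* assigns a new object $y$ to the first index $j$ that minimizes
$$D\bar a_j(y)-\tfrac12D(\bar a_j,\bar a_j),\qquad \bar a_j=a_j/|a_j| .\tag{1}$$
In the Euclidean case (1) is the squared distance to the $j$-th center. The cost of the resulting clustering is then at most the quantization error of the centers, and $J_P^*$ is the optimal quantization error. So by [18], an optimal $\mathcal C$ followed by the kernel trick has expected excess cost $O(\sqrt{k\ln k/m})$.

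## 4 A numerical example

Let $k=2$. Let $\Omega$ consist of a point $o$ of probability $1/2$ and two intervals $L,R$, each carrying probability $1/4$ uniformly. The distance between distinct objects is $1$ if one of them is $o$, it is $\sqrt3$ within an interval, and it is $2$ between the intervals. This is a metric. Let $D$ be its square (we omit the rescaling by $1/4$).

Outside the sample, expression (1) is constant on $L$ and constant on $R$. So whatever clustering of the sample is used, the kernel trick yields one of the first three rows below.

| clustering of the population | cost |
|---|---|
| $\{o\}\cup L$ and $R$, or its mirror image | $2/3$ |
| everything in one cluster | $11/16$ |
| $\{o\}$ and $L\cup R$ | $7/8$ |
| $L$ and $R$, each with half of the mass of $o$ | $5/8$ |

The kernel trick therefore has excess cost at least $1/24$, for every $m$.

The example also shows how large the shift is. Let $v\in\mathbb R^m$ be the uniform distribution on the sampled copies of $o$, minus the uniform distribution on the sampled points of $L$. Then $v^TDv\to1$ and $\|v\|^2\sim6/m$. Hence the centered kernel matrix has a negative eigenvalue of order $m$.

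## 5 Formulation of the results

Describe an object by the vector
$$\psi(y)=\big(1,D(y,X_1),\dots,D(y,X_m)\big)\in[0,1]^{m+1}.$$
The following rule labels new objects so that each cluster keeps its sum of these vectors. It uses $m$ further independent objects $Y_1,\dots,Y_m$ with law $P$.

**The balancing rule.** Let $\lambda=\sqrt{k\ln(2m+2)/m}$. For $V\in\mathbb R^{m+1}$ let
$$w(V)_l=\frac{\sinh(\lambda V_l)}{\sum_{l'}\cosh(\lambda V_{l'})}.$$
Given $\mathcal C$, start with $V_j=0$ for each of its clusters. For $s=1,\dots,m$:

1. Let $\ell_s(y)$ be the first index $j$ maximizing $\langle w(V_j),\psi(y)\rangle$.
2. Add $v_{sj}=\int\psi\,da_j-\mathbf 1\{\ell_s(Y_s)=j\}\,\psi(Y_s)$ to each $V_j$.

Output $\hat f_j(y)=\frac1m\,\#\{s:\ell_s(y)=j\}$.

Training takes $O(km^2)$ operations. To label a new object $y$, one draws $s$ at random and evaluates $\ell_s(y)$.

**Theorem 1.** *Let $m\ge k\ge2$, and let $\mathcal C$ be any clustering computed from $X_1,\dots,X_m$. Let $\hat f$ be the output of the balancing rule, and let $b_j=\hat f_jP$. Then*
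$$\mathbb E\sum_j\Big(\big||a_j|-|b_j|\big|+\big|\operatorname{cost}(a_j)-\operatorname{cost}(b_j)\big|\Big)\le C\sqrt{\frac km}\,\ln m .\tag{2}$$
*Consequently $0\le J_P^*-\mathbb EJ_m^*\le C\sqrt{k/m}\,\ln m$, and*
$$\mathbb EJ_P(\hat f)-J_P^*\le\mathbb E\big[J_m(\mathcal C)-J_m^*\big]+C\sqrt{\frac km}\,\ln m .$$

By a *procedure* we mean any measurable, possibly randomized, map from samples to clusterings of the population. It may know $\Omega$ and $D$.

**Theorem 2.**

(a) *For every $k\ge k_0$ there is a metric space, with $D$ the squared metric, that has the following property. For every $m\le k^2/\ln^3k$ and every procedure $\hat f$ using $m$ objects, there is a $P$ with*
$$\mathbb EJ_P(\hat f)-J_P^*\ge c\min\Big\{1,\sqrt{\frac km}\,\ln k\Big\}.$$

(b) *For every $k\ge3$ the same holds for all $m$, with the right-hand side $c\min\{1,\sqrt{k/m}\}$.*

Let $m(k,\varepsilon)$ be the least sample size for which expected excess cost $\varepsilon$ can be guaranteed for all $D$ and $P$. Taking $\mathcal C$ optimal in Theorem 1, we obtain the following.

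**Corollary.** *For $k\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{ck}{\varepsilon^2}\le m(k,\varepsilon)\le\frac{Ck\ln^2(k/\varepsilon)}{\varepsilon^2}.$$
*If moreover $k\ge k_0$ and $\varepsilon\ge k^{-0.4}$, then $m(k,\varepsilon)=\Theta(k\ln^2k/\varepsilon^2)$.*

## 6 Maxima over an entropy ball

Let $\epsilon_1,\dots,\epsilon_m$ be independent fair signs, and let KL denote relative entropy.

**Lemma 1.** *Let $\pi$ be a probability measure, and let $A_1,\dots,A_m$ be measurable functions with values in $[-1,1]$, where $m\ge2$. For a tuple $h=(h_1,\dots,h_r)$ of probability measures put $\phi_i(h)=\max_j\int A_i\,dh_j$. Then for $\Lambda\ge1$,*
$$\mathbb E\sup\Big\{\sum_i\epsilon_i\phi_i(h):\ \sum_j\mathrm{KL}(h_j\|\pi)\le\Lambda\Big\}\le C\sqrt{m\Lambda\ln(mr)} .$$

**Proof.** We approximate $h$ in stages $s=1,\dots,M$, where $M=\lceil\log_{12}m\rceil$. Stage $s$ has precision $\theta_s=12^s$. One potential will bound the information used by all stages together, and another will bound their errors.

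*Step 1: the approximation.* We maintain a tuple $\rho$ of probability measures, initially $(\pi,\dots,\pi)$. Define the errors and the gaps
$$e_{ij}=\int A_i\,d(h_j-\rho_j),\qquad \gamma_{ij}=\phi_i(h)-\int A_i\,dh_j,\qquad \hat\gamma_{ij}=\phi_i(\rho)-\int A_i\,d\rho_j .$$
Let $j(i)$ be the first index with $\hat\gamma_{ij}=0$. In a stage with precision $\theta$, put $\hat N_i=\sum_je^{-\theta\hat\gamma_{ij}^2}$ and
$$w_{ij}=\frac1{2m}\Big(\frac{e^{-\theta\hat\gamma_{ij}^2}}{\hat N_i}+\mathbf 1\{j=j(i)\}\Big).$$
This probability distribution on pairs depends only on $\rho$ and $\theta$.

For a nonzero integer $t$ let
$$\lambda_t=\operatorname{sgn}(t)\sqrt{|t|/(4\theta)},\qquad B_t=\{(i,j):\operatorname{sgn}(t)\,e_{ij}\ge|\lambda_t|\}.$$
While some $t$ satisfies $w(B_t)>e^{-|t|}$, make the following *move*. Take the first such $t$ in a fixed order, and draw $(i,j)$ from $w$ conditioned on $B_t$. Replace $\rho_j$ by the probability measure proportional to $e^{\lambda_tA_i}\rho_j$, and recompute all quantities. The stage ends when no such $t$ exists.

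By Hoeffding's lemma, a move changes $\mathrm{KL}(h_j\|\rho_j)$ by
$$-\lambda_t\int A_i\,dh_j+\ln\int e^{\lambda_tA_i}d\rho_j\le-\lambda_te_{ij}+\frac{\lambda_t^2}2\le-\frac{|t|}{8\theta}.$$
So every stage ends. If $T_s$ is the sum of $|t|$ over the moves of stage $s$, then
$$\sum_sT_s/\theta_s\le8\Lambda .\tag{3}$$

*Step 2: the errors.* At the end of a stage, $w\{4\theta e_{ij}^2\ge t\}\le2e^{-t}$ for all integers $t\ge1$. Hence
$$\sum_{i,j}w_{ij}e^{2\theta e_{ij}^2}\le e^{1/2}\Big(1+2\sum_{t\ge1}e^{-t/2}\Big)\le7 .$$
Put $\beta_i=\hat N_i^{-1}\sum_je^{-\theta\hat\gamma_{ij}^2+2\theta e_{ij}^2}$ and $\beta_i'=e^{2\theta e_{i,j(i)}^2}$. Both are at least $1$, and the average of $\beta_i+\beta_i'$ over $i$ is at most $14$.

Let $\Delta_i=\phi_i(h)-\phi_i(\rho)$. Count the near-ties of $h$ by
$$N_i(\theta)=\sum_je^{-\theta\gamma_{ij}^2}\in[1,r],$$
which is nonincreasing in $\theta$. We claim that
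$$\theta\Delta_i^2\le2\ln\frac{N_i(\theta/6)}{N_i(2\theta)}+\frac52\ln(\beta_i+\beta_i').\tag{4}$$

If $\Delta_i\le0$, then $|\Delta_i|\le|e_{i,j(i)}|$, and (4) follows. If $\Delta_i>0$, the identity $\Delta_i+\hat\gamma_{ij}=\gamma_{ij}+e_{ij}$ gives
$$\Delta_i^2+\hat\gamma_{ij}^2\le2\gamma_{ij}^2+2e_{ij}^2,\qquad \gamma_{ij}^2\le3(\Delta_i^2+\hat\gamma_{ij}^2+e_{ij}^2).$$
The first inequality yields $N_i(2\theta)\le e^{-\theta\Delta_i^2}\hat N_i\beta_i$. The second, with Jensen's inequality, yields
$$N_i(\theta/6)\ge e^{-\theta\Delta_i^2/2}\sum_je^{-\theta\hat\gamma_{ij}^2-\theta e_{ij}^2/2}\ge e^{-\theta\Delta_i^2/2}\hat N_i\,\beta_i^{-1/4}.$$
Dividing these bounds proves (4).

Let $\rho^s$ and $\Delta^s$ be the values after stage $s$, with $s=0$ for the initial ones. Since $2\theta_s=\theta_{s+1}/6$, the first terms in (4) telescope over the stages. By concavity, the second terms average over $i$ to at most $\frac52\ln14<7$. Also $|\Delta_i^0|\le2$. Therefore
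$$\sum_{s=0}^M\theta_s\|\Delta^s\|_2^2\le mL,\qquad L=4+2\ln r+7M .\tag{5}$$
The increments $d^s=\phi(\rho^s)-\phi(\rho^{s-1})=\Delta^{s-1}-\Delta^s$ thus satisfy
$$\sum_{s=1}^M\theta_s\|d^s\|_2^2\le26\,mL .\tag{6}$$

*Step 3: chaining.* The *transcript* through stage $s$ lists the triples $(t,i,j)$ and the ends of stages. It determines $d^s$ without reference to $h$.

Consider a reference process that generates transcripts without knowing $h$. At each step it ends the stage with probability $1/2$, and makes the move $(t,i,j)$ with probability $2^{-|t|-2}w_{ij}$. The likelihood ratio of our process to this one is at most $2^{|t|+2}e^{|t|}\le e^{4|t|}$ for a move, and it is $2$ for the end of a stage. Through stage $s$ it is therefore at most $e^{K_s}$, where $K_s=s+4(T_1+\dots+T_s)$. By (3),
$$\sum_sK_s/\theta_s\le1+4\cdot\tfrac{12}{11}\cdot8\Lambda\le36\Lambda .\tag{7}$$

Now let $h$ depend on $\epsilon$ in any way. Under the reference process the transcript is independent of $\epsilon$. A change of measure therefore gives, for every $\tau>0$,
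$$\mathbb E\exp\big(\tau\langle\epsilon,d^s\rangle-\tau^2\|d^s\|_2^2/2-K_s\big)\le1 .$$
By Jensen's inequality,
$$\mathbb E\langle\epsilon,d^s\rangle\le\frac{\mathbb EK_s}{\tau}+\frac\tau2\,\mathbb E\|d^s\|_2^2 .$$
Take $\tau=\kappa\theta_s$, sum over $s$, and use (6) and (7). For the best $\kappa>0$,
$$\sum_s\mathbb E\langle\epsilon,d^s\rangle\le\frac{36\Lambda}\kappa+13\kappa mL\le44\sqrt{mL\Lambda}.$$

Finally, $\phi(h)=\phi(\rho^0)+\sum_sd^s+\Delta^M$. The first term does not depend on $\epsilon$. The last satisfies $\langle\epsilon,\Delta^M\rangle\le\sqrt{mL}$, by (5) and $\theta_M\ge m$. Hence $\mathbb E\langle\epsilon,\phi(h)\rangle\le45\sqrt{mL\Lambda}$. ∎

## 7 Validity under non-Euclidean kernels

Let $\mathcal F$ be the class of maxima of at most $2k+1$ functions of the form
$$y\mapsto\alpha_0+\sum_{i=1}^m\alpha_iD(y,X_i)+\int D(y,x)\varphi(x)\,dP(x),\tag{8}$$
where $|\alpha_0|\le1$, $\sum_{i\ge1}|\alpha_i|\le1$, $\int|\varphi|\,dP\le1$ and $|\varphi|\le m$. This class depends on the sample. Put
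$$U=\sup_{F\in\mathcal F}\Big|\int F\,d(P_m-P)\Big| .$$
The supremum is measurable, since $L^1(P)$ is separable.

**Lemma 2.** *For $m\ge k\ge2$ we have $\mathbb EU\le C\sqrt{k/m}\,\ln m$.*

**Proof.** Since $0\in\mathcal F$, it suffices to bound the two one-sided suprema. Introduce an independent sample $X_1',\dots,X_m'$. By Jensen's inequality, we may replace $P_m-P$ by $P_m-P_m'$. Then enlarge $\mathcal F$ to a class $\mathcal F'$ by allowing all $2m$ objects in the sum in (8). The class $\mathcal F'$ is unchanged when $X_i$ and $X_i'$ are swapped. So each expected one-sided supremum is at most
$$\frac2m\,\mathbb E\sup_{F\in\mathcal F'}\sum_i\epsilon_iF(X_i).$$

Fix both samples. Form the disjoint union of $(\Omega,P)$ with $2m+1$ atoms of mass $1$, one for each sampled object and one for the constant term. Take two copies of this union, with signs $+$ and $-$, and normalize the measure to a probability $\pi$. Let $A_i$ equal $\pm D(X_i,x)$ at a signed object $x$, and $\pm1$ at the signed constant atoms.

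Split the coefficients of (8) into positive and negative parts and divide them by $3$. This gives a measure of mass at most $1$. Complete it to a probability $h$ by adding a multiple of $\pi$, which contributes nothing to $\int A_i\,dh$. Then (8) takes the value $3\int A_i\,dh$ at $X_i$, and
$$\frac{dh}{d\pi}\le\frac{(4m+4)m}3+1\le4m^2 .$$
Apply Lemma 1 with $r=2k+1$ and $\Lambda=r\ln(4m^2)$. ∎

**Proof of Theorem 1.** Condition on the $X_i$ and on $\mathcal C$. Put $\nu_j=b_j-a_j$ and $R_j=\|\int\psi\,d\nu_j\|_\infty$.

*Step 1: the rule makes $\sum_jR_j$ small.* The function $\Theta(V)=\lambda^{-1}\ln\sum_l2\cosh(\lambda V_l)$ is at least $\|V\|_\infty$. Its gradient is $w(V)$, and $\|w(V)\|_1\le1$. By Hoeffding's lemma,
$$\Theta(V+v)\le\Theta(V)+\langle w(V),v\rangle+\lambda\|v\|_\infty^2/2 .$$
Hence any vectors $v_{sj}$ with $\sum_j\|v_{sj}\|_\infty^2\le2$ for all $s$ satisfy
$$\sum_j\Big\|\sum_{s=1}^mv_{sj}\Big\|_\infty\le2\lambda m+\sum_{s=1}^m\sum_j\Big\langle w\Big(\sum_{s'<s}v_{s'j}\Big),v_{sj}\Big\rangle .\tag{9}$$

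The vectors $v_{sj}$ of the rule are differences of nonnegative vectors. So $\|v_{sj}\|_\infty\le\max(|a_j|,\mathbf 1\{\ell_s(Y_s)=j\})$, and (9) applies. Let $F_s=\max_j\langle w(V_j),\psi\rangle$, with $V_j$ taken at the start of round $s$. Then $F_s\in\mathcal F$. Given the earlier rounds, the expectation of the $s$-th summand in (9) is
$$\sum_j\int\langle w(V_j),\psi\rangle\,da_j-\int F_s\,dP\le\int F_s\,d(P_m-P)\le U .$$

Inequality (9) also applies to the martingale differences
$$v_{sj}'=\mathbf 1\{\ell_s(Y_s)=j\}\,\psi(Y_s)-\int_{\{\ell_s=j\}}\psi\,dP ,$$
and for them the summands have mean zero. Since $\sum_s(v_{sj}+v_{sj}')=-m\int\psi\,d\nu_j$, we get
$$\mathbb E_Y\sum_jR_j\le U+4\lambda .\tag{10}$$

*Step 2: from $R_j$ to the costs.* Let $p_j=|a_j|$, $q_j=|b_j|$ and $n_j=p_j+q_j\ge1/m$. The first coordinate of $\psi$ gives $|p_j-q_j|\le R_j$. Since $0\le D(b_j,b_j)\le q_j^2$,
$$\Big|\operatorname{cost}(b_j)-\frac{D(b_j,b_j)}{n_j}\Big|\le\frac{q_j\,|p_j-q_j|}{2n_j},$$
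and likewise for $a_j$. By symmetry, $D(b_j,b_j)-D(a_j,a_j)=D(\nu_j,a_j+b_j)$. With $u_j=D\nu_j/n_j$ we obtain
$$|\operatorname{cost}(b_j)-\operatorname{cost}(a_j)|\le\frac{R_j}2+\int|u_j|\,d(a_j+b_j).$$

Let $\tau_j=\max_i|u_j(X_i)|$, so that $\tau_j\le\min(1,R_j/n_j)$. The function
$$F=\max\Big(0,\ \max_j\big(|u_j|-\tau_j\big)\Big)$$
belongs to $\mathcal F$ and vanishes on the sample. Hence $\int F\,dP\le U$. As $\sum_jb_j=P$,
$$\sum_j\int|u_j|\,d(a_j+b_j)\le\sum_j\tau_jn_j+\int F\,dP\le\sum_jR_j+U .$$
So the sum in (2) is at most $\frac52\sum_jR_j+U$. Now (2) follows from (10) and Lemma 2.

*Step 3: the consequences.* Given any $f$, label each $X_i$ independently according to $f(X_i)$. Conditionally on the labels, the $m_j$ members of cluster $j$ are independent with law $\bar b$, the normalization of $f_jP$. For $m_j\ge1$ their expected cost is $(m_j-1)D(\bar b,\bar b)/(2m)$. Averaging over the labels gives $\mathbb EJ_m^*\le J_P(f)$. Hence $\mathbb EJ_m^*\le J_P^*$, and the remaining claims follow from (2). ∎

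## 8 The price of non-embeddability

### 8.1 A testing argument

Let $T$ be a finite set of *types*, and let $S:T\times T\to[-\frac12,\frac12]$ be a symmetric similarity. Put $\Omega=T\times[0,1]$, and let $D=\frac34-\frac12S$ for distinct objects. These values lie in $[\frac12,1]$, so $\sqrt D$ is a metric.

Let $\mu_0$ be a measure on $T$ of total mass $M\in\{1,2\}$. Suppose that $N$ types are *marked*, that each of them has mass $1/N$, and that they are arranged in pairs. A *sign pattern* $\sigma$ gives opposite signs to the members of each pair and vanishes on unmarked types. For $0<\eta\le\frac12$ put $\mu_\sigma=(1+\eta\sigma)\mu_0$. Let $P_\sigma$ be the product of $\mu_\sigma/M$ with the uniform measure on $[0,1]$.

The diagonal of $\Omega^2$ has measure zero, so only the average of $f$ over each type affects the cost. Define
$$\operatorname{gain}(a)=\frac{S(a,a)}{|a|},\qquad G_\sigma(f)=\sum_j\operatorname{gain}(f_j\mu_\sigma),\qquad G^*=\max_fG_0(f),$$
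where $\operatorname{gain}(0)=0$ and $G_0$ uses $\mu_0$. Then $J_{P_\sigma}(f)=\frac38-G_\sigma(f)/(4M)$.

**Lemma 3.** *Suppose that $\max_fG_\sigma(f)\ge G^*+c_1\eta-\delta$ for all $\sigma$ and $\eta$, where $c_1>0$. Then every procedure using $m$ objects has, for some $P_\sigma$, expected excess cost at least*
$$\tfrac18\Big(c_2\min\{1,\sqrt{N/m}\}-\delta\Big).$$
*Here $c_2>0$ depends only on $c_1$.*

**Proof.** Let $a=f_j\mu_0\ne0$ and $\bar a=a/|a|$. The function $\eta\mapsto\operatorname{gain}((1+\eta\sigma)a)$ has derivative $\int(2S\bar a-S(\bar a,\bar a))\,\sigma\,da$ at $0$. Its second derivative on $[0,\frac12]$ is $O(|a|)$, because its numerator is a quadratic with coefficients $O(|a|^2)$ and its denominator is affine, at least $|a|/2$, with slope at most $|a|$ in absolute value. Summing over $j$,
$$G_\sigma(f)\le G^*+\frac\eta N\sum_{x\text{ marked}}\sigma_xL_f(x)+C\eta^2,$$
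where $|L_f|\le\frac32$ and $L_f$ does not depend on $\sigma$.

Choose $\sigma$ uniformly at random. Two patterns that differ in one pair give distributions at relative entropy at most $6\eta^2/N$. By Pinsker's inequality, the laws of the two samples are within total variation $2\eta\sqrt{m/N}$. Hence $\mathbb E[\sigma_xL_{\hat f}(x)]\le3\eta\sqrt{m/N}$, and
$$\mathbb EG_\sigma(\hat f)\le G^*+3\eta^2\sqrt{m/N}+C\eta^2 .$$
Take $\eta=\kappa\min\{1,\sqrt{N/m}\}$ with $\kappa$ small in terms of $c_1$. Then the right-hand side is at most $G^*+c_1\eta/2$. ∎

**Proof of Theorem 2(b).** Take $N=2k$ types, all marked, with $S=\frac12$ for equal types and $S=0$ otherwise. The gain of a cluster lies between half of its smallest and half of its largest nonzero type mass. So $G^*\le\frac14$. Given $\sigma$, let $k-1$ positive types form clusters of their own, and let the other types form the last cluster. The total gain is at least
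$$\frac{(k-1)(1+\eta)+1-\eta}{4k}\ge\frac14+\frac\eta{12}.$$
Apply Lemma 3. ∎

### 8.2 The space

From now on $k$ is sufficiently large. Put
$$\zeta=e^{-202},\qquad R=\Big\lfloor\frac{\ln k}{50}\Big\rfloor,\qquad n=2\big\lceil5R\sqrt k\,\big\rceil,\qquad \bar p=\frac{R^2}{n^2}\le\frac1{100k}.$$
There are two kinds of types.

- The $N=n^2$ *edges* $e$ of the complete bipartite graph $K_{n,n}$. These are the marked types.
- The *subsets* $z$ of its $2n$ vertices. Their masses form the distribution $\pi$ that includes each vertex independently with probability $\zeta$.

Let $S(e,z)=\mathbf 1\{e\subseteq z\}-\frac12$, and let $S=0$ between types of the same kind. A cluster has an edge part $\alpha$ of mass $p$ and a subset part $\beta$ of mass $q$. Its gain is
$$\frac{2S(\alpha,\beta)}{p+q}\le\frac{pq}{p+q}.\tag{11}$$

We shall see that a useful cluster has its edges on only $O(\ln k)$ vertices, and that the location of these vertices hardly matters. So the clusters of an optimal clustering can be moved onto the positive edges of any sign pattern. This will verify the hypothesis of Lemma 3 with $N$ of order $k\ln^2k$.

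We use Harris's inequality [14]: if $\chi_1,\dots,\chi_k$ are nonnegative nonincreasing functions of independent random bits, then $\mathbb E\prod_j\chi_j\ge\prod_j\mathbb E\chi_j$.

### 8.3 Making the clusters independent

An *auction* has at most $k$ bidders. Bidder $j$ has:

- a private copy of $K_{R,R}$, with edge weights $\alpha_j(e)\in[0,n^{-2}]$ of total $p_j\in(0,\bar p]$;
- a random subset $z_j$ of its vertices, each included with probability $\zeta$, and a uniform number $\xi_j\in[0,1]$, all independent;
- a bid $B_j$, which is a function of $(z_j,\xi_j)$ and is nondecreasing in $z_j$.

We require $\sum_j\mathbb P(B_j>0)\le\ln k$. Let $W_j$ be the event that $j$ *wins*, meaning that $B_j$ is positive and strictly exceeds all other bids. Put
$$q_j=\mathbb P(W_j),\qquad F_j(z_j)=2\sum_e\alpha_j(e)S(e,z_j),\qquad g_j=\frac{\mathbb E[F_j;W_j]}{p_j+q_j}.$$
As in (11), $g_j\le p_jq_j/(p_j+q_j)$. The *value* of the auction is $\sum_j\max(g_j,0)$.

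**Lemma 4.** *Some auction has value at least $\max(c_0,\,G^*-3/k)$, where $c_0>0$ is an absolute constant.*

**Proof.** We construct one auction for each bound.

Let $r=\lfloor(\ln k)/500\rfloor$ and $p=r^2/n^2$. Then $p\le\zeta^{2r}$. Each of $k$ bidders puts weight $n^{-2}$ on the edges of a $K_{r,r}$. It bids $1$ if $z_j$ contains these $2r$ vertices and $\xi_j\le p\zeta^{-2r}$, and it bids $0$ otherwise. Then $\mathbb P(B_j>0)=p$ and $q_j=p(1-p)^{k-1}\ge p/2$. So $g_j=pq_j/(p+q_j)\ge p/3$, and the value is at least $kp/3\ge c_0$.

For the second bound, take clusters $(\alpha_j,\beta_j)$ attaining $G^*$. Discard those with gain at most $k^{-2}$, which loses at most $1/k$. By (11), the others have $|\beta_j|>k^{-2}$. Delete from $\alpha_j$ every edge with $\int S(e,z)\,d\beta_j(z)\le0$. This does not lower the gain.

Let $\bar\beta_j=\beta_j/|\beta_j|$. Both ends of each remaining edge lie in the set $Q_j$ of vertices that belong to $z$ with $\bar\beta_j$-probability above $\frac12$. The marginal of $\bar\beta_j$ at such a vertex has relative entropy at least $\frac12\ln\frac1{4\zeta}\ge100$. Relative entropy with respect to a product measure is superadditive, and $\beta_j\le\pi$. Therefore
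$$100\,|Q_j|\le\mathrm{KL}(\bar\beta_j\|\pi)\le\ln\frac1{|\beta_j|}\le2\ln k .$$
So $\alpha_j$ is supported on a copy of $K_{R,R}$.

Now multiply all clusters by $1-1/k$. This loses at most another $1/k$, since (11) bounds the total gain by $1$. Let $p_j,q_j$ be the resulting masses, so that $\sum_jq_j\le1-1/k$. Put $H_j=F_j/(p_j+q_j)$, a nondecreasing function with $|H_j|\le1$. We have
$$\sum_j\int H_j\,d\beta_j\ge G^*-\frac2k .\tag{12}$$

Turn each cluster into a bidder with the bid $B_j=H_j(z_j)+\xi_j/k-t_j$. Choose the prices $t_j$ to minimize
$$\Psi(t)=\mathbb E\max\big(0,\max_jB_j\big)+\sum_jt_jq_j .$$
Since $q_j>0$ and $\sum_jq_j<1$, the function $\Psi$ tends to infinity with $\|t\|$, so a minimum exists. Ties have probability zero, so $\Psi$ is differentiable, and at the minimum $\mathbb P(W_j)=q_j$. It follows that
$$\prod_j\mathbb P(B_j\le0)=1-\sum_jq_j\ge\frac1k,$$
whence $\sum_j\mathbb P(B_j>0)\le\ln k$. It also follows that
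$$\Psi(t)=\sum_j\mathbb E[H_j+\xi_j/k;\,W_j]\le\sum_jg_j+\frac1k .$$

Suppose instead that all bids are computed from one common $z\sim\pi$, at the original positions of the clusters. By Harris's inequality, this does not decrease $\mathbb P(\max_jB_j\le y)$ for any $y$. So it does not increase $\mathbb E\max(0,\max_jB_j)$. With a common $z$, this expectation is at least $\sum_j\int(H_j-t_j)\,d\beta_j$, because $\sum_j\beta_j\le\pi$. Thus $\Psi(t)\ge\sum_j\int H_j\,d\beta_j$. With (12) we get $\sum_jg_j\ge G^*-3/k$. ∎

### 8.4 Moving the clusters onto positive edges

The next lemma is a variant of the Kővári–Sós–Turán argument [16].

**Lemma 5.** *Every subgraph of $K_{n,n}$ with $n^2/2$ edges contains $k$ edge-disjoint copies of $K_{R,R}$, any two of which share at most four vertices. Each copy meets at most $2n$ others.*

**Proof.** Suppose fewer than $k$ copies have been chosen. At least $n^2/3$ edges are still unused. Call a triple of vertices on one side *old* if it lies in a chosen copy. Each side has at most $kR^3$ ordered old triples.

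Draw $R$ left vertices independently and uniformly. By convexity, their common neighborhood along unused edges has expected size at least $n3^{-R}\ge n^{0.95}$. So it has size at least $n^{0.9}$ with probability at least $n^{-0.1}$. The probability of a repetition or an old triple is at most $R^2/n+kR^6/n^3<n^{-0.1}$. Fix a draw that has a large common neighborhood and neither defect.

Now draw $R$ right vertices from that neighborhood. The probability of a repetition or an old triple is at most $R^2/n^{0.9}+kR^6/n^{2.7}<1$. This gives a new copy, which shares at most two vertices on each side with any earlier one.

Finally, edge-disjointness implies that a vertex lies in at most $n/R$ copies. So each copy meets at most $2n$ others. ∎

**Proof of Theorem 2(a).** Fix $\sigma$ and $\eta$. Take the auction of Lemma 4, and let $V$ be its value. Place its bidders on copies $K_j$ obtained by applying Lemma 5 to the positive edges. Compute all bids from one common $z\sim\pi$, with $z_j=z\cap K_j$.

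Given $(z_j,\xi_j)$, let $\omega_j'$ be the probability that $j$ wins in this arrangement. Let $\omega_j$ be the same probability in the independent auction. Put
$$\delta_j=\min\Big\{1,\ \zeta^{-4}\sum_{l\ne j:\ K_l\text{ meets }K_j}\mathbb P(B_l>0)\Big\}.$$
By Lemma 5, $\sum_j\delta_j\le2n\zeta^{-4}\ln k$.

We claim that $\omega_j'\ge(1-\delta_j)\,\omega_j$. Only the case $B_j=y>0$ needs proof. Harris's inequality, applied to the vertices outside $K_j$, gives
$$\omega_j'\ge\prod_{l\ne j}\mathbb P(B_l<y\mid z_j).$$
The factors with $K_l$ disjoint from $K_j$ are the same as in the independent auction, so their product is at least $\omega_j$. Every other factor is conditioned on at most four vertices of $K_l$, so it is at least $1-\zeta^{-4}\,\mathbb P(B_l>0)$. This proves the claim.

For each bidder with $g_j>0$ define a cluster by
$$f_j(e)=(1-\delta_j)\,n^2\alpha_j(e),\qquad f_j(z)=(1-\delta_j)\,\mathbb E\Big[\mathbf 1\{j\text{ wins}\}\,\frac{\omega_j}{\omega_j'}\ \Big|\ z\Big].$$
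We have $\sum_jf_j\le1$, because the copies are edge-disjoint and there is at most one winner.

Under $\mu_\sigma$, the edge part of this cluster is $(1-\delta_j)(1+\eta)\alpha_j$. Its subset part has mass $(1-\delta_j)q_j$ and integrates $F_j$ to $(1-\delta_j)\,\mathbb E[F_j;W_j]$. So its gain is $(1-\delta_j)g_j'$, where
$$g_j'=g_j\Big(1+\frac{\eta q_j}{(1+\eta)p_j+q_j}\Big)\ge g_j+\frac{\eta g_j^2}{2\bar p}.$$
Here we used $q_j/(p_j+q_j)\ge g_j/\bar p$. Also $g_j'\le2\bar p$.

If necessary, give up two of these clusters. Use one free label for all unassigned edge mass and another for all unassigned subset mass. These two clusters have gain zero. By the Cauchy–Schwarz inequality and Lemma 4,
$$\max_fG_\sigma(f)\ge V+\frac{\eta V^2}{2k\bar p}-2\bar p\Big(2+\sum_j\delta_j\Big)\ge G^*+50c_0^2\,\eta-\frac{Cn\ln k}k .$$

Apply Lemma 3 with $N=n^2$ and $\delta=Cn\ln k/k$. For $m\le k^2/\ln^3k$ and large $k$ we have $\delta\le\frac{c_2}2\min\{1,n/\sqrt m\}$. Since $n\ge c\sqrt k\,\ln k$, the theorem follows. ∎

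## 9 Concluding remarks

The statistical validity of kernel-$k$-means does not depend on an embedding. For every bounded dissimilarity, the sizes and costs of the clusters found on a large enough sample are nearly those of a clustering of the population, and that clustering can be computed from data. This holds for local optima and heuristic outputs as well as for the global optimum.

Two things change without an embedding. New objects can no longer be safely assigned to the nearest center, and the worst-case sample size grows from $O(k\ln k/\varepsilon^2)$ to $\Theta(k\ln^2k/\varepsilon^2)$ in the range of the Corollary.

Our bounds on the excess cost agree up to a constant factor for $m\le k^2/\ln^3k$. For larger $m$ they differ by a factor $O(\ln m)$. We have not determined the exact logarithmic factor there.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *Proc. CCC*, 2014.

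[2] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67, 2003.

[3] G. Appert, O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728.

[4] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8, 2007.

[5] P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory* 44, 1998.

[6] X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.

[7] I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.

[8] G. Biau, L. Devroye, G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Trans. Inf. Theory* 54, 2008.

[9] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

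[10] S. Bubeck, U. von Luxburg. Nearest neighbor clustering: a baseline method for consistent clustering with arbitrary objective functions. *J. Mach. Learn. Res.* 10, 2009.

[11] S. Clémençon. A statistical view of clustering performance through the theory of U-processes. *J. Multivariate Anal.* 124, 2014.

[12] V. Cohen-Addad, S. Lattanzi, C. Schwiegelshohn. Almost optimal PAC learning for $k$-means. *Proc. STOC*, 2025.

[13] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[15] M. A. Kłopotek. Validity of clusters produced by kernel-$k$-means with kernel-trick. arXiv:1701.05335.

[16] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.

[17] J. C. Lingoes. Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika* 36, 1971.

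[18] *Optimal rates for learning $k$-means.* arXiv:2612.45100.

[19] E. Pękalska, P. Paclík, R. P. W. Duin. A generalized kernel approach to dissimilarity-based classification. *J. Mach. Learn. Res.* 2, 2002.

[20] D. Pollard. Strong consistency of $k$-means clustering. *Ann. Statist.* 9, 1981.

[21] V. Roth, J. Laub, M. Kawanabe, J. M. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. *IEEE Trans. Pattern Anal. Mach. Intell.* 25, 2003.

[22] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.
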